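# Universal Tamper Detection for Deletion Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a receiver that sees one output of a deletion channel and knows neither the source, the input length, nor the deletion probability $\delta$. Call a stationary source *prime* if it is not itself the output of a noisy deletion channel. A single polynomial-time estimator recovers both $\delta$ and the source for every ergodic prime source. No estimator that never understates $\delta$ can do so for any other ergodic source. A hidden Markov source is prime exactly when it is not a Gibbs measure. If the source avoids some word, which the receiver need not know, then $N$ received symbols determine $\delta$ to within $N^{-\theta+o(1)}$, where $\theta=\min\{\frac12,\frac{1-\delta}{2\delta}\}$. This exponent is optimal, already for automata with $O(\log N)$ states.

## I. Introduction

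A deletion channel drops each input symbol independently with probability $\delta$ and leaves no mark where it did so. Work on its capacity [2] and on trace reconstruction [3], [4] usually treats $\delta$ as known. This is harmless when the input length is known, because the output length then reveals $\delta$. A receiver listening to a stream has no such reference. It must read $\delta$ from the content of the stream.

Asoodeh, Huang and Chattopadhyay [1] proposed doing this to expose an active eavesdropper who raises $\delta$. Their sender encodes a message as a probabilistic finite-state automaton (PFSA), and their receiver looks for the increase in entropy that extra deletions cause. The analysis covers a class M2 of two-state binary machines. The scheme is *semi-universal*: the receiver needs no codebook, but he needs the list of machines.

In this paper we remove the list and allow every ergodic source. The obvious obstruction is that the source may itself be a deletion output, in which case its own deletions cannot be told from those of the channel. We prove that this is the only obstruction (Theorem 4), and we determine the finite-state sources for which it occurs (Theorem 2). Among PFSAs they are exactly the finite-order Markov chains with positive transition probabilities, a class that contains M2. Every source that can be decoded reliably is free of the obstruction (Theorem 3).

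We also find how much tampering can go unnoticed when the input has a forbidden word (Theorems 5 and 6). Up to factors $N^{\pm\varepsilon}$, the answer is $N^{-\theta(\delta)}$, where
$$\theta(\delta)=\min\Big\{\frac12,\ \frac{1-\delta}{2\delta}\Big\}.$$
The square-root law therefore holds up to $\delta=1/2$ and fails beyond it. The upper bound applies to individual input sequences.

The closest earlier result we know is due to Barsotti et al. [5]. They estimate a first-order Markov chain observed at random times, given known zero transitions and an identifiability hypothesis. Their gap law is more general than ours, and they raise the case of unknown zeros as a question. Hartung, Holden and Peres [6] estimate unknown deletion probabilities from many traces of one string.

Several of our tools come from elsewhere. Theorem 1 is the analogue for sequences of results on thinned point processes by Mecke [7] and Kallenberg [8], and prime sources correspond to the "top" renewal processes of Yannaros [9]. Testing which channels are compatible with the output was proposed for memoryless channels in [10]. The subword series, and its inversion by linear programming for known $\delta$, are due to Chen et al. [3]. The exponent $\theta$ also governs lossy population recovery with a known erasure probability. We adapt the complex-analytic method that Moitra and Saks [11] and Polyanskiy, Suresh and Wu [12] developed for that problem.

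Sections II and III give the definitions and the model. Section IV studies the action of deletion on sources. Section V constructs and analyzes the estimator, and Section VI applies it to decoding and tamper detection.

<u>*Notation.*</u> The alphabet $\mathcal X$ is finite. The length of a word $w$ is $|w|$, the empty word is $\emptyset$, and $x^n=x_1\dots x_n$. The retention probability is $p=1-\delta\in(0,1]$. We write $[z^j]F$ for a Taylor coefficient of $F$.

## II. Probabilistic finite state automata and prime sources

A *source* is a stationary law $\mu$ on $\mathcal X^{\mathbb N}$. We write $\mu(w)$ for the probability of the prefix $w$, and $\mu(a|w)=\mu(wa)/\mu(w)$.

**Definition 1 (PFSA [1]).** A *generalized PFSA* is a family $(\Gamma_a)_{a\in\mathcal X}$ of nonnegative square matrices whose sum is stochastic and irreducible. With $\pi$ the stationary vector of the sum, it generates the ergodic source $\mu(w)=\pi^T\Gamma_{w_1}\cdots\Gamma_{w_k}\mathbf 1$. We call such sources *hidden Markov*. The machine is a *PFSA* if each row of each $\Gamma_a$ has at most one nonzero entry.

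Let $\mathsf D_p\mu$ be the output law when $\mu$ is sent with retention probability $p$. It is a source with the same letter probabilities as $\mu$, and $\mathsf D_p\mathsf D_q=\mathsf D_{pq}$.

**Definition 2 (Prime source).** Let
$$q^*(\mu)=\inf\{q\in(0,1]:\ \mu=\mathsf D_q\mu'\text{ for some source }\mu'\}.$$
The source $\mu$ is *prime* if $q^*(\mu)=1$.

In the next definition, letters of probability zero are first removed from $\mathcal X$.

**Definition 3.** A word $w$ is *forbidden* if $\mu(w)=0$. A source is *Gibbs* if it has no forbidden word and there are $C<\infty$ and $\rho\in(0,1)$ such that
$$|\ln\mu(a|uw)-\ln\mu(a|w)|\le C\rho^{|w|}\tag{1}$$
for all words $u,w$ and all letters $a$.

## III. System Model and Setup

Alice sends an infinite sequence $x$, which may be fixed or drawn from a source. The nominal deletion probability is $\delta_0$. As in [1], Eve may delete further symbols independently, so the actual deletion probability is some $\delta\in[\delta_0,1)$.

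Bob observes the first $N$ surviving symbols $y^N$. They come from a prefix $x^n$, where $n$ is the position of the $N$th survivor. Bob knows nothing about $x$, $n$ or $\delta$. He computes an estimate $\hat\delta=1-\hat p$ and estimates $\hat\mu(w)$ of the word probabilities. He uses $\delta_0$ only to set the alarm threshold for $\hat\delta$.

An estimator that understates $\delta$ lets Eve pass. We therefore call an estimator *sound* if $\liminf_N\hat\delta\ge\delta$ almost surely, for every ergodic source and every $\delta$.

## IV. Sources through deletion channel

### A. Subword series

Let $|w|=k\ge2$. For a word $v$, let $e(w,v)$ count the index sets $1=i_1<\dots<i_k=|v|$ along which $v$ spells $w$. Define
$$G_{w,\mu}(z)=\sum_v e(w,v)\,\mu(v)\,z^{|v|-k},$$
so that $G_{w,\mu}(0)=\mu(w)$. For a finite word $y$, define $G_{w,y}$ by replacing $\mu(v)$ with the number of contiguous occurrences of $v$ in $y$, divided by $|y|$.

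Put $b_{k,j}=\binom{j+k-2}{j}$, so that $\sum_jb_{k,j}z^j=(1-z)^{1-k}$. Let $\mathcal K_k$ be the set of power series with $0\le[z^j]F\le b_{k,j}$ for all $j$. It contains the series just defined. It is compact under coefficientwise convergence, which on $\mathcal K_k$ agrees with locally uniform convergence in the unit disc.

For $0<q\le1$, put
$$(\mathsf S_qF)(z)=q^{k-1}F(1-q+qz).$$
This operator preserves the coefficientwise order and fixes $(1-z)^{1-k}$, so it maps $\mathcal K_k$ into itself. It is injective by the identity theorem, it is jointly continuous in $(q,F)$, and $\mathsf S_q\mathsf S_t=\mathsf S_{qt}$. The coefficients $g_j(q)=[z^j]\mathsf S_qF$ satisfy $qg_j'=(k-1+j)g_j-(j+1)g_{j+1}$. Since $(j+1)b_{k,j+1}=(k-1+j)b_{k,j}$, we get
$$|g_j'(q)|\le(k-1+j)\,b_{k,j}/q\qquad(F\in\mathcal K_k).\tag{2}$$

**Lemma 1 (cf. [3]).** *If $y$ is the channel output of a finite word $x$, then $\mathbb E[\,|y|\,G_{w,y}]=p|x|\,\mathsf S_pG_{w,x}$. For a source $\mu$, we have $G_{w,\mathsf D_p\mu}=\mathsf S_pG_{w,\mu}$.*

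*Proof.* An occurrence of $w$ that skips $m$ letters survives with probability $p^k$. The number of skipped letters that survive has generating function $(\delta+pz)^m$. Summing over occurrences gives the first identity. For the second, start at the first survivor. The input seen from there has law $\mu$, and only $k-1$ further letters must survive. ∎

It follows that $\mathsf D_p$ is injective on sources and that $(p,\mu)\mapsto\mathsf D_p\mu$ is weakly continuous. The next lemma shows that its range can be tested one word at a time.

**Lemma 2.** *A source $\nu$ is in the range of $\mathsf D_q$ if and only if, for each $w$ with $|w|\ge2$, there is $F_w\in\mathcal K_{|w|}$ with $G_{w,\nu}=\mathsf S_qF_w$.*

*Proof.* Necessity is Lemma 1. For sufficiency, put $f_w(t)=(\mathsf S_tF_w)(0)$, and $f_w(t)=\nu(w)$ when $|w|\le1$. For $0<t\le q$, Lemma 1 gives $\mathsf S_tF_w=G_{w,\mathsf D_{t/q}\nu}$. For these $t$ we therefore have
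$$\sum_af_{aw}(t)=\sum_af_{wa}(t)=f_w(t),\qquad[z^j]\mathsf S_tF_w=\sum_{|v|=|w|+j}e(w,v)f_v(t).$$
Every term is analytic in the disc $|1-t|<1$, so the identities also hold at $t=1$. The first shows that the nonnegative numbers $\mu(w)=f_w(1)$ define a source. The second shows that $G_{w,\mu}=F_w$. Hence $\mathsf D_q\mu=\nu$. ∎

### B. Unique factorization

Let $(\xi(t))_{t\ge0}$ be a stationary measurable process whose values are probability vectors on $\mathcal X$. Draw a letter from $\xi(t)$ at each point $t$ of an independent Poisson process of rate one. We call the resulting source a *Poisson sample*.

**Theorem 1.**

1. *We have $q^*(\mathsf D_p\mu)=p\,q^*(\mu)$. If $\mathsf D_p\mu$ is ergodic, so is $\mu$.*
2. *If $q^*(\nu)>0$, there is exactly one pair $(\mu,p)$ with $\mu$ prime and $\nu=\mathsf D_p\mu$.*
3. *We have $q^*(\nu)=0$ if and only if $\nu$ is a Poisson sample.*

*Proof.* 1) Composition gives $q^*(\mathsf D_p\mu)\le pq^*(\mu)$. If $\mathsf D_p\mu=\mathsf D_q\mu'$ with $q<p$, injectivity gives $\mu=\mathsf D_{q/p}\mu'$. This proves the reverse inequality. If $\mu$ is a mixture of two distinct sources, then by injectivity so is $\mathsf D_p\mu$.

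2) By compactness and continuity, $\nu=\mathsf D_p\mu$ for $p=q^*(\nu)$ and some $\mu$. Part 1 shows that $\mu$ is prime and that no other $p$ is possible. Injectivity determines $\mu$.

3) Sampling at rate $1/q$ gives a preimage of a Poisson sample under $\mathsf D_q$.

Conversely, suppose $\nu=\mathsf D_q\mu_q$ for every $q$. Let $\xi^q$ display the letters of $\mu_q$ on consecutive intervals of length $\ell=-\ln(1-q)$, with a uniform phase. Each complete interval contains a Poisson point with probability $q$. With probability at least $1-k\ell$, the first $k$ points lie in distinct complete intervals. Hence $\mathbb E\Lambda_w(\xi^q)\to\nu(w)$ as $q\to0$, where
$$\Lambda_w(\xi)=\int_{0<t_1<\dots<t_k}e^{-t_k}\prod_j\xi_{w_j}(t_j)\,dt.$$
The paths lie in a weak\* compact metrizable subset of $L^\infty$, on which shifts are continuous. Each $\Lambda_w$ is continuous there, because its kernel is an $L^1$ limit of finite sums of products. Any subsequential limit of the laws of $\xi^q$ is thus stationary and has Poisson sample $\nu$. ∎

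### C. Which sources are prime

An ergodic source with a forbidden word is prime. Indeed, any preimage is ergodic and so contains that word as a subsequence. Positive deletion probability would then give the word positive probability.

For finite-state sources we have a complete answer.

**Theorem 2.**

1. *No Gibbs source is prime.*
2. *Every hidden Markov source that is not Gibbs is prime.*
3. *The source of a PFSA fails to be prime exactly when it is a Markov chain of finite order with positive transition probabilities.*

*Proof.* See Appendix A. ∎

*Remark 1.* No machine in M2 is prime. On the other hand, consider the two-state PFSA in which $0$ keeps the state, $1$ switches it, and the states emit $1$ with different probabilities in $(0,1)$. It has no forbidden word. By Appendix A, its infinite past determines the state. No finite word does, so the source has infinite order and is prime.

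Primality is also forced by reliable communication.

**Theorem 3.** *Let $X$ have law $\mu$. With entropy measured in bits,*
$$H(X^n\mid Y^N)\ \ge\ N\,\Pr(X_1\ne X_2)\,\min\{1-q^*(\mu),\ \delta/2\}.$$
*In particular, if $\delta>0$, every nonconstant ergodic source with equivocation $o(N)$ is prime.*

*Proof.* Let $u$ be the minimum, assume $u>0$, and put $s=1-u$. Realize $X$ as the output of a source $X'$ with retention probability $s$. A union bound over the gap between its first two letters gives $\Pr(X_1\ne X_2)\le\Pr(X_1'\ne X_2')/s$.

Call a position of $X'$ *special* if it does not reach Bob, while the next position carries a different letter and is among the first $N$ that do. The expected number of special positions is $N(1-ps)\Pr(X_1'\ne X_2')$.

Condition on $X'$, on the set of positions reaching Bob, and on which nonspecial positions enter $X$. This determines $Y^N$. The special positions are then absent from $X$ independently, each with probability $\sigma=u/(1-ps)\le1/2$. Different outcomes give different words $X^n$, since at the first disagreement a common prefix is followed by different letters. Each special position therefore contributes the binary entropy of $\sigma$, which is at least $2\sigma$. The total is at least $2usN\Pr(X_1\ne X_2)$, and $s\ge1/2$. ∎

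## V. The estimator and its convergence

### A. The algorithm

Bob looks for the largest deletion probability that could explain what he has received.

> **Algorithm 1: Blind estimation**
>
> **Input:** $y^N$. Set $L=\lceil\ln N\rceil$ and $\tau=L^4/\lfloor\sqrt N\rfloor$.
>
> 1. Call $q\in\{1/N,2/N,\dots,1\}$ *feasible* if, for every $w$ with $2\le k=|w|\le L$, some polynomial $F_w\in\mathcal K_k$ of degree at most $L^3$ satisfies
> $$\big|[z^j](\mathsf S_qF_w-G_{w,y^N})\big|\le\tau\,b_{k,j}\qquad(0\le j\le L^2).\tag{3}$$
> 2. Let $\hat p$ be the least feasible $q$, and let $F_w$ be corresponding polynomials.
>
> **Output:** $\hat\delta=1-\hat p$ and $\hat\mu(w)=F_w(0)$.

The value $q=1$ is always feasible. The coefficients of $G_{w,y^N}$ are computed by dynamic programming, and each pair $(q,w)$ gives a linear program in $L^3+1$ variables. For a fixed alphabet, the running time is polynomial in $N$.

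**Lemma 3.** *There is $N_0$, depending only on $|\mathcal X|$ and a lower bound for $p$, with the following property. For every $x$ and $N\ge N_0$, with probability at least $1-N^{-2}$ we have $\hat p\le p$ and*
$$\big|[z^j](\mathsf S_pG_{w,x^n}-G_{w,y^N})\big|\le\tau b_{k,j}/2\qquad(2\le k=|w|\le L,\ j\le L^2).\tag{4}$$

*Proof.* Fix $m\le2N/p$, and let $y$ be the output of $x^m$. The count $|y|\,[z^j]G_{w,y}$ is a sum over windows of length $k+j$, each contributing between $0$ and $b_{k,j}$. Changing the fate of one input letter changes it by at most $(k+j)b_{k,j}$. By McDiarmid's inequality [13], it is within $(k+j)b_{k,j}L\sqrt m$ of its mean, except with probability $2e^{-2L^2}$. Likewise $|y|$ is within $L\sqrt m$ of $pm$.

There are $e^{O(L)}$ triples $(m,w,j)$, so for large $N$ all these bounds hold with probability at least $1-N^{-2}$. They imply $n\le2N/p$. Taking $m=n$ and using Lemma 1, the left side of (4) is at most
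$$(k+j+1)\,b_{k,j}L\sqrt n/N=O(L^3N^{-1/2})\,b_{k,j}.$$
This proves (4).

Now take $q=\lfloor pN\rfloor/N$, and let $F_w$ be $G_{w,x^n}$ truncated at degree $L^3$. By (2), replacing $p$ by $q$ changes the coefficient in (4) by $O(L^2/N)b_{k,j}$. The discarded tail $F$ satisfies
$$[z^j]\mathsf S_qF\le2^jF(1-q/2)\le2^{L^2}\Big(\frac{1-q/2}{1-q/4}\Big)^{L^3}\Big(\frac4q\Big)^{L}.$$
Both errors are at most $\tau b_{k,j}/4$ for large $N$. So $q$ is feasible. ∎

### B. Convergence for ergodic sources

**Theorem 4.** *Let $\mu$ be ergodic and $\delta\in[0,1)$. Then $\hat p\to p\,q^*(\mu)$ almost surely. In particular, Algorithm 1 is sound.*

1. *If $\mu$ is prime, then almost surely $\hat\delta\to\delta$ and $\hat\mu(w)\to\mu(w)$ for all $w$ with $|w|\ge2$.*
2. *If $\mu$ is not prime, every sound estimator $\tilde\delta$ satisfies $\liminf\tilde\delta\ge1-pq^*(\mu)>\delta$ almost surely.*

*Proof.* Let $\nu=\mathsf D_p\mu$, so that $q^*(\nu)=pq^*(\mu)$. Whenever $\nu$ is in the range of $\mathsf D_q$, the received sequence has the law of an output with retention probability $q$. Lemma 3 and the Borel–Cantelli lemma then give $\hat p\le q$ eventually. Hence $\limsup\hat p\le q^*(\nu)$.

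By the ergodic theorem, $G_{w,X^n}\to G_{w,\mu}$. With (4), this gives $G_{w,Y^N}\to G_{w,\nu}$ for all $w$, almost surely. Suppose that $\hat p\le q$ for infinitely many $N$. Along these $N$, each sequence $\mathsf S_{\hat p/q}F_w$ has a limit point $F\in\mathcal K_{|w|}$, and (3) gives $\mathsf S_qF=G_{w,\nu}$. Lemma 2 yields $q\ge q^*(\nu)$. Thus $\hat p\to q^*(\nu)$.

If $\mu$ is prime, then $\hat p\to p$. Every limit point $F$ of $F_w$ satisfies $\mathsf S_pF=\mathsf S_pG_{w,\mu}$, so $F=G_{w,\mu}$. This proves part 1.

For part 2, let $q^*(\mu)<s\le1$. By Theorem 1, $\nu=\mathsf D_{ps}\mu'$ with $\mu'$ ergodic. Soundness at $\mu'$ gives $\liminf\tilde\delta\ge1-ps$. Let $s$ decrease to $q^*(\mu)$. ∎

### C. Rate of convergence

Write $G_{w,x^n}(z)=a_0(w)+a_1(w)z+\cdots$. Here $a_0(w)$ is the frequency of $w$ in the transmitted prefix. The number $a_1(w)$ is the frequency of $w$ with one extra letter inside it.

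**Theorem 5.** *For $\delta\in[0,1)$ and $\varepsilon>0$, there are $c>0$ and $N_0$ with the following property. For every sequence $x$ and $N\ge N_0$, with probability at least $1-N^{-2}$ we have $\hat\delta\ge\delta$, and all $w$ with $2\le|w|\le c\ln N$ satisfy*
$$(\hat\delta-\delta)\,a_1(w)\le L^3a_0(w)+N^{-\theta(\delta)+\varepsilon},\tag{5}$$
$$|\hat\mu(w)-a_0(w)|\le N^{-\theta(\delta)+\varepsilon}+|w|\ln(p/\hat p).\tag{6}$$

*Proof.* Work on the event of Lemma 3. Put
$$t=\hat p/p\le1,\qquad U=\mathsf S_tF_w,\qquad E=U-G_{w,x^n}.$$
By (3) and (4), $|[z^j]\mathsf S_pE|\le2\tau b_{k,j}$ for $j\le L^2$. For every $j$, the coefficients of both $E$ and $\mathsf S_pE$ are at most $b_{k,j}$ in absolute value.

Fix a small $\kappa>0$. For $|z|\le1-\kappa$ and large $N$,
$$|\mathsf S_pE(z)|\le2\tau\kappa^{-k}+\Big(\frac{1-\kappa}{1-\kappa/2}\Big)^{L^2}\Big(\frac2\kappa\Big)^k\le3\tau\Big(\frac2\kappa\Big)^k.$$
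With $M=(2/(p\kappa))^k$ and $R=1-p\kappa$, we obtain
$$|E|\le3\tau M\ \text{ on }|z-\delta|\le p(1-\kappa),\qquad|E|\le M\ \text{ on }|z|\le R.$$

These two discs touch at $R$. The map $\zeta=(R+z)/(R-z)$ sends the larger to $\operatorname{Re}\zeta\ge0$ and the smaller to $\operatorname{Re}\zeta\ge\omega$, where $\omega=\delta/(p(1-\kappa))$. Hadamard's three-lines theorem gives
$$|E|\le M(3\tau)^{\min\{1,\ \operatorname{Re}\zeta/\omega\}},$$
with exponent $1$ if $\omega=0$. On $|z|\le\kappa R/2$ we have $\operatorname{Re}\zeta\ge1-\kappa$, so the exponent is at least $2\theta(1-\kappa)^2$.

Choose $\kappa$ so that $\theta(1-\kappa)^2\ge\theta-\varepsilon/4$. Then choose $c\le1$ so that $M\le N^{\varepsilon/4}$. For large $N$, Cauchy's estimate gives
$$|U(0)-a_0(w)|,\ |U'(0)-a_1(w)|\ \le\ \epsilon_N:=N^{-\theta+3\varepsilon/4}.$$

We now use positivity. The polynomial $F_w$ has nonnegative coefficients and degree at most $L^3$, so $(1-t)F_w'(1-t)\le L^3F_w(1-t)$. Since $U(0)=t^{k-1}F_w(1-t)$ and $U'(0)=t^kF_w'(1-t)$, it follows that $(1-t)U'(0)\le L^3U(0)$. Therefore
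$$(1-t)\,a_1(w)\le L^3a_0(w)+(L^3+1)\epsilon_N.$$
As $\hat\delta-\delta=p(1-t)$, this proves (5). Integrating (2) with $j=0$ gives $|F_w(0)-U(0)|\le k\ln(1/t)$, which proves (6). ∎

**Corollary 1.** *Let $\mu$ be an ergodic source with a forbidden word. Almost surely, $0\le\hat\delta-\delta\le N^{-\theta(\delta)+o(1)}$ for all large $N$.*

*Proof.* Let $w_0$ be forbidden. By ergodicity, some $v$ has $\mu(v)>0$ and $e(w_0,v)\ge1$. Pass from $v$ to $w_0$ by deleting interior letters one at a time, and let $w$ be the first forbidden word reached. Almost surely $a_0(w)=0$, while $a_1(w)$ has a positive limit. Apply (5) and the Borel–Cantelli lemma. ∎

No mixing assumption is needed here, and Bob need not know the forbidden word or its length.

### D. Optimality of the exponent

Telling Bob the forbidden word would not improve the exponent.

**Theorem 6.** *Let $\delta\in(0,1)$ and $\varepsilon>0$. There are $\gamma>0$, a two-state binary PFSA $g$, and binary PFSAs $g_N$ with $O(\log N)$ states such that:*

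1. *None of these machines emits $11$. Under each of them, $a_1(11)\ge\gamma$ with probability tending to one.*
2. *The law of $Y^N$ for $g_N$ at deletion probability $\delta$, and its law for $g$ at deletion probability $\delta+N^{-\theta(\delta)-\varepsilon}$, have total variation distance tending to zero.*

*Proof.* See Appendix B. ∎

By part 1 and Theorem 5, Algorithm 1 has error $O(N^{-\theta+\varepsilon})$ on these machines. By part 2, no estimator has error below $\frac12N^{-\theta-\varepsilon}$ with probability tending to one in both situations.

## VI. Decoding and tamper detecting

### A. Decoding

In the scheme of [1], the message is the choice of a source. Let Alice use ergodic prime sources. By Theorem 4, Bob learns the law of the chosen source for every $\delta<1$, without holding a list. If he is later given a finite list of distinct sources, he selects the one closest to $\hat\mu$ on words long enough to separate them. His error probability tends to zero whether or not Eve has tampered.

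### B. Tamper detecting

Given a margin $\eta>0$, Bob raises the alarm when $\hat\delta\ge\delta_0+\eta$.

**Corollary 2.** *Fix $\delta_0\in(0,1)$, $k\ge2$, $\gamma>0$ and $0<\varepsilon<\theta(\delta_0)$. Let $\eta=N^{-\theta(\delta_0)+\varepsilon}$. For large $N$ and every input sequence:*

1. *If $\delta\ge\delta_0+\eta$, Bob misses the tampering with probability at most $N^{-2}$.*
2. *If $\delta=\delta_0$, then outside an event of probability $N^{-2}$, Bob stays silent whenever some $w$ with $2\le|w|\le k$ has $a_0(w)=0$ and $a_1(w)\ge\gamma$.*

*With margin $N^{-\theta(\delta_0)-\varepsilon}$, the two error probabilities of any detector sum to $1-o(1)$ on the machines of Theorem 6.*

*Proof.* For part 1, view the channel as a cascade whose last stage has deletion probability $\delta_0+\eta$. Condition on the input to that stage and apply Lemma 3. Part 2 follows from (5) with $\varepsilon/2$. The last assertion is Theorem 6. ∎

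For a fixed margin, Theorem 4 shows that false alarms also vanish for every ergodic prime source.

## VII. Conclusion and future work

A receiver can measure the deletion probability from one stream exactly when the source is prime, and he then learns the source as well. We classified the prime finite-state sources and found the optimal accuracy exponent for inputs with a forbidden word. Throughout, Eve deletes independently, as in [1]. The following questions remain open.

- What is the best rate for prime automata without forbidden words, such as the one in Remark 1?
- Can primality be characterized as simply as in Theorem 2 for sources that are not hidden Markov?
- Which sources reveal the parameters of a channel that also inserts symbols, or that deletes in bursts?

## Appendix

### A. Proof for Theorem 2

We work with finite signed measures $\sigma$ on $\mathcal X^{\mathbb N}$, and operators act on the right. Put $(\sigma A_a)(w)=\sigma(aw)$ and $A_w=A_{w_1}\cdots A_{w_k}$. The shift $P=\sum_aA_a$ preserves total mass and has norm one in total variation. With $Q=p\sum_j\delta^jP^j$, summing over the gaps gives
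$$(\mathsf D_p\sigma)(w)=(\sigma QA_{w_1}\cdots QA_{w_k})(\emptyset).\tag{7}$$
This is the resolvent formula of [1, Theorem 1].

The right side of (7) is analytic in $|1-p|<1$. If $\mathsf D_p\sigma=0$, then $\mathsf D_t\sigma=0$ for all $t\le p$, and hence also for $t=1$. So $\mathsf D_p$ is injective on signed measures.

**Part 1.** Let $\mu$ be Gibbs. Summing (1) over the letters of $v$ and rearranging gives
$$\Big|\ln\frac{\mu(awv)}{\mu(wv)}-\ln\frac{\mu(aw)}{\mu(w)}\Big|\le\frac{C\rho^{|w|}}{1-\rho}.$$
So $J_a(x)=\lim_m\mu(ax^m)/\mu(x^m)$ exists, is positive, and is the density of $\mu A_a$ with respect to $\mu$. Let
$$[f]=\sup_{x\ne x'}\frac{|f(x)-f(x')|}{\rho^{\ell(x,x')}},$$
where $\ell(x,x')$ is the length of the common prefix. Then $[\ln J_a]\le C':=2C/(1-\rho)$.

Identify a function $f$ with the measure $f\mu$. Then $(fA_a)(x)=J_a(x)f(ax)$. Thus $A_a$ is bounded in the norm $\sup|f|+[f]$, and for $f>0$,
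$$[\ln(fA_a)]\le C'+\rho\,[\ln f].$$
Let $K=(C'+1)/(1-\rho)$ and $\mathcal U=\{f>0:[\ln f]\le K\}$. If $f\in\mathcal U$ has maximum one, then $f\ge e^{-K}$ and $[f]\le K$. For small $\eta>0$, the function $\tilde f=(1+\eta)f(I+\eta P)^{-1}$ is within $O(\eta)$ of $f$ in norm, uniformly over such $f$. We may therefore fix $\eta<1/2$ so that always $\tilde f>0$ and $[\ln\tilde f]\le K+1$.

Since $C'+\rho(K+1)\le K$, the operators
$$A_a'=(1+\eta)(I+\eta P)^{-1}A_a$$
map $\mathcal U$ into itself. As $1\in\mathcal U$, all the numbers $\nu(w)=(\mu A_w')(\emptyset)$ are positive. The sum $P'=\sum_aA_a'$ fixes $\mu$ and preserves total mass, so $\nu$ is a source.

Take $p=1/(1+\eta)$. Then $I-\delta P'=(I+\eta P)^{-1}$, so $Q':=p\sum_j\delta^j(P')^j$ equals $p(I+\eta P)$. Hence $Q'A_a'=A_a$. Summing over gaps as in (7) gives $\mathsf D_p\nu=\mu$, so $\mu$ is not prime.

**Part 2.** Let $\mu=\mathsf D_p\nu$ be hidden Markov, with $p<1$ and $\nu$ an arbitrary source. We show that $\mu$ is Gibbs.

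Put $B_a=QA_a$ and $\mathcal W=\operatorname{span}\{\nu B_u\}$, where $u$ ranges over all words. By (7), $\mathsf D_p(\nu B_u)=\mu A_u$. The span of the measures $\mu A_u$ has dimension at most the number of states. By injectivity, $\mathcal W$ is finite-dimensional.

The space $\mathcal W$ is invariant under $\sum_aB_a=QP$, and hence under $Q=pI+\delta QP$. Since $Q$ is injective, it is invertible on $\mathcal W$. Therefore $\mathcal W$ is invariant under each $A_a=Q^{-1}B_a$, and under $P$.

Stationarity gives $0\le\nu B_u\le\nu$. So every $\sigma\in\mathcal W$ has a bounded density with respect to $\nu$. All norms on $\mathcal W$ are equivalent, so there is $K$ with $\sigma\le K\nu$ for every probability measure $\sigma\in\mathcal W$.

If $\sigma\in\mathcal W$ and $\sigma P=\sigma$, then $\mathsf D_p\sigma$ is shift-invariant and absolutely continuous with respect to the ergodic source $\mu$. It is thus a multiple of $\mu$, and $\sigma$ is a multiple of $\nu$. It follows that the Cesàro averages of the contraction $P$ converge on $\mathcal W$, in operator norm, to $\sigma\mapsto\sigma(\emptyset)\nu$. For some $J$, we therefore have $J^{-1}\sum_{j<J}\sigma P^j\ge\nu/2$ for all probability measures $\sigma\in\mathcal W$. Because $\delta>0$, there is $c>0$ such that these measures satisfy
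$$c\,\nu\le\sigma Q\le K\nu.\tag{8}$$

On the cone of positive measures in $\mathcal W$, consider Hilbert's distance
$$d(\sigma,\sigma')=\inf\{\ln(\beta/\alpha):\ \alpha\sigma'\le\sigma\le\beta\sigma',\ \alpha>0\}.$$
A linear map preserving the cone does not increase $d$. By Birkhoff's theorem [14], it contracts $d$ by the factor $\tanh(D/4)$ if its image has diameter at most $D<\infty$. By (8), this applies to $Q$ with $D=2\ln(K/c)$.

Let $\sigma_u=\nu B_uQ$. Then $\sigma_{ua}=\sigma_uA_aQ$ and $\mu(a|u)=\sigma_u(a)/\sigma_u(\emptyset)$. By (8) and induction, $\mu(a|u)\ge c\nu(a)>0$. Finally,
$$|\ln\mu(a|uw)-\ln\mu(a|w)|\le d(\sigma_{uw},\sigma_w)\le D\tanh(D/4)^{|w|},$$
which is (1).

**Part 3.** A finite-order chain with positive transition probabilities is Gibbs. By parts 1 and 2, it remains to show that a Gibbs source generated by a PFSA has finite order.

Take the two-sided stationary process, and let $S_0$ be the state that emits $X_0$. The entropy rate of a PFSA equals $H(X_0|S_0)$ [1, Theorem 4]. Hence
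$$H(X_0\mid X_{<0})=H(X_0\mid S_0)=H(X_0\mid S_0,X_{<0}).$$
So the conditional law of $X_0$ given the past is almost surely the emission law of $S_0$, and it takes finitely many values.

By (1), this conditional law has a continuous, strictly positive version. The source has full support, so that version takes finitely many values everywhere. A continuous function with finite range on a compact sequence space depends on finitely many coordinates. ∎

### B. Proof for Theorem 6

We use stationary binary renewal sources. The numbers of zeros between consecutive ones, called *gaps*, are independent with generating function $\Phi$. An output gap is a geometric sum of thinned input gaps. So the output is again a renewal source, with generating function
$$(\mathsf R_p\Phi)(z)=\frac{p\,\Phi(\delta+pz)}{1-\delta\,\Phi(\delta+pz)}.\tag{9}$$

Fix $r\in[1/2,1)$ and put $\beta=1-r$. Let $g$ emit $0$ after each $1$, and emit $1$ with probability $\beta$ after each $0$. Its gap function is $\Phi(z)=\beta z/(1-rz)$, and
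$$(\mathsf R_q\Phi)(z)=\frac{\beta(1-q+qz)}{1+\beta(1-q)-(1-\beta q)z}.\tag{10}$$
The pole $z_q=1+\beta/(1-\beta q)$ increases with $q$, and $z_1=1/r$. Expanding (10) gives
$$[z^0]\mathsf R_q\Phi\ge\tfrac\beta2(1-q),\qquad[z^m]\mathsf R_q\Phi\ge\tfrac\beta2z_q^{-m}\quad(m\ge1).\tag{11}$$

Put $\eta=N^{-\theta-\varepsilon}/p$, $\Phi_\eta=\mathsf R_{1-\eta}\Phi$ and $\rho=\sqrt{z_p}>1$. The tampered output of $g$ has gap function $\mathsf R_p\Phi_\eta=\mathsf R_{p(1-\eta)}\Phi$. We construct a gap function $\Psi$ for $g_N$, with $\Psi(0)=0$, such that
$$\Delta:=\mathsf R_p\Psi-\mathsf R_p\Phi_\eta\quad\text{satisfies}\quad\sup_{|z|\le\rho}|\Delta(z)|=o(N^{-1/2}).\tag{12}$$

**The case $\delta\le1/2$.** Take $\Psi=\Phi$. By (10), the supremum is $O(\eta)=o(N^{-1/2})$.

**The case $\delta>1/2$.** We remove the constant term of $\Phi_\eta$ by a perturbation that the channel almost erases.

Let $\mathcal B$ be the disc $|u-\delta|\le p\rho$, and let $u_\pm=\delta\pm p\rho$. We have
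$$u_+<\delta+pz_p=\frac1{1-\beta p}<\frac1r.$$
Since $\delta\Phi(1/(1-\beta p))=1$, we get $\delta\Phi(u_+)<1$. Also $\Phi_\eta(u_+)\to\Phi(u_+)$ as $\eta\to0$. So for large $N$, $|\delta\Phi_\eta|$ is at most a constant less than one on $\mathcal B$.

Let $\psi(z)=(1+z)/(1-z)$. It maps $r\mathcal B$ to a disc symmetric about the real axis, with leftmost point $\omega=\psi(ru_-)$. As $r\to1$, we have $\rho\to1$ and $\omega\to\delta/p=1/(2\theta)$. Fix $r$ so that $\omega(\theta+\varepsilon)>1/2$. Put
$$\lambda=\ln\frac1{12\eta},\qquad f(u)=\exp\big(\lambda(1-\psi(ru))\big).$$
Then $f(0)=1$ and $|f|\le e^{\lambda(1-\omega)}$ on $\mathcal B$. Moreover $|f|\le e^\lambda$ on $|u|<1/r$, so $|[u^m]f|\le e^\lambda r^m$.

Choose a constant $C$ with $(ru_+)^C\le e^{-\omega}$. Let $f_M$ be the Taylor polynomial of $f$ of degree $M=\lceil C\lambda\rceil$, and put $h(u)=(1-u)f_M(u)$. The truncation error on $\mathcal B$ is at most $e^\lambda(ru_+)^M/(1-ru_+)$. Consequently
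$$h(0)=1,\qquad h(1)=0,\qquad|[u^m]h|\le3e^\lambda r^m,\qquad\sup_{\mathcal B}|h|=O(e^{\lambda(1-\omega)}).$$

Define $\Psi=\Phi_\eta-\Phi_\eta(0)\,h$. Then $\Psi(0)=0$ and $\Psi(1)=1$. Since $\Phi_\eta(0)\le\beta\eta$, the $m$th coefficient changes by at most $\beta r^m/4$. For $m\ge1$, this is at most half its value, by (11). Hence $\Psi$ is a probability generating function with positive coefficients for all $m\ge1$.

These coefficients are geometric beyond degree $M+1$. The source is therefore generated by a PFSA $g_N$ that counts the zeros since the last one, up to $M+2$. It has $M+3=O(\log N)$ states.

On $\mathcal B$ we have $|\Psi-\Phi_\eta|=O(\eta^\omega)=o(N^{-1/2})$. The denominators in (9) stay away from zero there, so (12) follows.

**Comparing the outputs.** In both cases, (11) shows that the $m$th coefficient of $\mathsf R_{p(1-\eta)}\Phi$ is at least $\frac{\beta\delta}2\rho^{-2m}$. By Parseval's identity and (12), the $\chi^2$ divergence between the two output gap laws is at most
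$$\frac2{\beta\delta}\sum_m\big|[z^m]\Delta\big|^2\rho^{2m}=o(1/N).$$
Relative entropy is at most $\chi^2$ and is additive. By Pinsker's inequality, the laws of $N$ independent gaps are at total variation distance $o(1)$.

The number of zeros before the first one is independent of the later gaps. It equals $m$ with probability $\Pr(\text{gap}\ge m)/(1+\mathbb E\,\text{gap})$. Its two laws thus differ by $O\big(\sum_m(m+1)|[z^m]\Delta|\big)=o(1)$. This number and the first $N$ gaps determine $Y^N$, which proves part 2.

For part 1, neither machine emits $11$, because $\Phi(0)=\Psi(0)=0$. For large $N$, their gap laws have uniformly exponential tails, and they give a gap of one probability at least $\beta r/4$. The length $n\ge N$ is independent of the input. By Chebyshev's inequality, for some $c>0$ and with probability tending to one, $X^n$ contains the first $\lfloor cn\rfloor$ gaps, and a fraction at least $\beta r/8$ of them equal one. Each such gap is an occurrence of $101$. Hence $a_1(11)\ge\gamma$ for a constant $\gamma>0$. ∎
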